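# The Cost of the Best Relaxation Order for Time-Dependent Personalized PageRank

Claude

*Autonomous unpublished manuscript*

## Abstract

Avron and Horesh approximate time-dependent personalized PageRank by relaxing one vertex at a time until a residual test is passed. They leave the number of relaxations unbounded. We determine the worst-case cost of this method for exact relaxations on simple undirected graphs, with a single seed that is relaxed first. Let $\epsilon\le 1/10$ be the tolerance, let the time horizon $T\asymp\min\{\gamma,1/(1-\alpha)\}$ exceed an absolute constant, and charge each relaxation the degree of its vertex. The original queue order costs $\Theta(T^{3/2}/\epsilon)$. Our main result is a family of graphs on which *every* order costs

$$\Omega\big(T^{5/4}/\epsilon+T^{7/5}/\epsilon^{4/5}\big)$$

before the test is passed. This is tight up to a power of $\log(T/\epsilon)$, provided the order may depend on the graph and may relax vertices that already pass the test. A time-integrated test lowers the cost to $O(T\log(1/\epsilon)/\epsilon)$, and no order or stopping rule has worst-case cost $o(T/\epsilon)$.

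## 1. Introduction

A common way to find a community around a seed vertex is to diffuse mass from the seed, rank the vertices by mass per unit degree, and cut the ranking at a prefix of low conductance. On large graphs the diffusion must be approximated at a cost that does not grow with the graph. Push algorithms do this for personalized PageRank (Andersen et al., 2006) and for the heat kernel (Kloster & Gleich, 2014).

Both diffusions arise from one initial value problem (Gleich & Rossi, 2014). Let $\mathbf A$ and $\mathbf D$ be the adjacency and degree matrices, let $\mathbf P=\mathbf A\mathbf D^{-1}$, and let $\mathbf s$ be the indicator vector of the seed. Time-dependent personalized PageRank is the solution of

$$\mathbf x'(t)=(1-\alpha)\mathbf s-(\mathbf I-\alpha\mathbf P)\mathbf x(t),\qquad \mathbf x(0)=\mathbf s .$$

Avron & Horesh (2015) gave a waveform relaxation algorithm that finds $\mathbf y(\cdot)$ with

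$$\|\mathbf D^{-1}(\mathbf x(t)-\mathbf y(t))\|_\infty<\epsilon\quad\text{for all }t\in[0,\gamma].\tag{1}$$

Each step updates the entire time course of one vertex. Their proto-algorithm chooses freely among the vertices with a large residual, and their implementation uses a queue. They observe small iteration counts, but state that they have no bound.

The main contribution of this paper is to determine how much can be gained by choosing the order well. The relevant parameter is

$$T\equiv\int_0^\gamma e^{-(1-\alpha)t}\,dt,$$

which equals $\gamma$ for the heat kernel and tends to $1/(1-\alpha)$ in the PageRank limit. The *work* of a run is the sum of the degrees of the relaxed vertices, which is the number of neighbor updates. In the following summary, $\tilde\Theta$ hides powers of $\log(T/\epsilon)$.

| Order | Stopping test | Worst-case work |
|---|---|---|
| Queue | Original | $\Theta(T^{3/2}/\epsilon)$ |
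| Best sequence for the given graph | Original | $\tilde\Theta(T^{5/4}/\epsilon+T^{7/5}/\epsilon^{4/5})$ |
| Queue or best sequence | Time-integrated | $\tilde\Theta(T/\epsilon)$ |

These results concern exact relaxations, as in the proto-algorithm, with the seed relaxed first. We do not analyze the truncation of waveforms to polynomials. The upper bound in the second row allows relaxations of vertices with a small residual, and does not count the cost of finding the sequence.

We know of no earlier bounds on the work of this algorithm. The classical theory of waveform relaxation (Miekkala & Nevanlinna, 1987) treats the convergence of fixed splittings. The closest lower bounds are those of Florescu et al. (2017), who count the topplings needed, in any order, to move scalar mass a given distance. The obstruction in our examples is different: the residual has to be spread out in *time*.

Our lower bounds concern the relaxation method, and other methods need not obey them. For the stationary PageRank vector, scalar push takes $O(T/\epsilon)$ work. Recent algorithms take $\tilde O(\sqrt T/\epsilon)$ (Cui et al., 2026; Zhou, 2026), or $\epsilon^{-1-o(1)}$ given idealized linear solves (Li et al., 2026). Our results show that, under its original test, waveform relaxation is polynomially slower in the worst case than even scalar push, however it is ordered.

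## 2. Preliminaries

### 2.1. Notation

The graph is finite, connected, simple and undirected. It has vertex set $V$ with $|V|\ge2$, degrees $d_v$, and seed $o$. We write $\mathrm{vol}(S)=\sum_{v\in S}d_v$ and $\mathcal E(f)=f^{\mathrm T}(\mathbf D-\mathbf A)f$.

Throughout, $0<\epsilon\le1/10$, $0<\alpha\le1$, and $T$ exceeds a sufficiently large absolute constant. All implied constants are absolute. Put $\beta=1-\alpha$ and $\theta=\epsilon/T$. Then

$$T\le\min\{\gamma,1/\beta\}\le2T,\qquad \alpha^T\ge(1-1/T)^T\ge1/4 .$$

For functions of time, $\|\cdot\|_\infty$ is the maximum absolute value on $[0,\gamma]$. Let $\pi_j(t)=e^{-t}t^j/j!$ and $\Pi_a=\sum_{j\ge a}\pi_j$. A sum of $a\ge1$ independent unit exponentials has density $\pi_{a-1}$ and distribution function $\Pi_a$. Stirling's bounds give

$$\tfrac13a^{-1/2}\le\max_{t\ge0}\pi_{a-1}(t)=\pi_{a-1}(a-1)\le a^{-1/2}.$$

### 2.2. Relaxations and Schedules

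The residual of $\mathbf y(\cdot)$ is $\mathbf r=\beta\mathbf s-(\mathbf I-\alpha\mathbf P)\mathbf y-\mathbf y'$. The algorithm starts from $\mathbf y(t)\equiv\mathbf s$ and stops when

$$\|r_v\|_\infty<\theta d_v\quad\text{for all }v.\tag{2}$$

This test implies (1) (Avron & Horesh, 2015, Proposition 1). To *relax* $v$ is to change $y_v(\cdot)$, keeping $y_v(0)$, so that $r_v$ vanishes.

Initially $r_o=-\alpha$, and each neighbor of $o$ has residual $\alpha/d_o$. If $d_o>\alpha/\theta$, then (2) already holds. We therefore assume $d_o\le\alpha/\theta$, as is the case in all our examples.

A *schedule* is a finite sequence of vertices $v_1=o,v_2,\dots$, relaxed in turn. Its work is $\sum_jd_{v_j}$. It is *successful* if (2) holds at its end, and *standard* if each step relaxes a vertex that currently violates (2). The queue algorithm is standard. A *sweep* of a set relaxes each of its vertices once.

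### 2.3. The Residual as a Token

Place a token at $o$. Whenever its vertex is relaxed, the token moves to a uniformly random neighbor. It thus follows a simple random walk, and the schedule controls only when it moves.

Let $Z$ be the token's position and $K$ its number of moves. Its *clock* $\Gamma$ advances by an independent unit exponential at each move. All proofs are in the supplementary material that follows the references.

**Proposition 1.** *After any schedule,*

$$r_v(t)=\mathbb E[g_K(t);\,Z=v],\qquad g_a\equiv\alpha^a(\pi_{a-1}+\beta\Pi_a).$$

*Moreover, $0\le g_a\le1$, $\ \sum_{a\ge1}\|g_a\|_\infty=O(\sqrt T)$, and $\|g_a\|_\infty\le e^{3-a/(2T)}$.*

For $\alpha=1$ the residual is exactly the joint density of position and clock. The test asks for this density to be small on $[0,\gamma]$.

The next lemma limits how fast a spread-out token can be moved, even by a schedule that first gathers it at a few vertices. Its proof uses an energy, as do the arguments of Florescu et al. (2017).

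**Lemma 2.** *Mark the token at a possibly randomized stopping time of its walk. Suppose that, for every $v$, the marking happens at $v$ with probability at most $\rho d_v$. Then under any sequence of relaxations of work $w$, the expected number of moves after the marking is at most $2\rho w$.*

## 3. The Cost of Passing the Test

**Outline.** Suppose that the token is spread over volume $1/\rho$ and its clock over an interval of length $W$. The residual per unit degree is then about $\rho/W$. If this exceeds $\theta$, the schedule must go on, and running the clock to $T$ costs about $T/\rho$. This suggests a worst case of $T/(\theta W)$. The queue can leave $W$ as small as $T^{1/2}$. We show that on large graphs the best schedule reaches about $T^{3/4}$, and in general no more.

### 3.1. The Queue

On a star, the queue makes $K$ deterministic at the end of each round, so the clock is as concentrated as possible. This is the worst case.

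**Theorem 3.** *Every standard schedule has work $O(T^{3/2}/\epsilon)$, and hence at most that many relaxations. On a suitable star, the queue performs $\Omega(T^{3/2}/\epsilon)$ relaxations.*

### 3.2. A Lower Bound for Every Order

A schedule can make $K$ more variable by neglecting some vertices while it relaxes others. The situation resembles that of the adversary who schedules random walks in Coppersmith et al. (1993). On a clique, the possible gain is limited.

**Lemma 4.** *Start the token at a fixed vertex of the complete graph on $k\ge2$ vertices, and perform any $J$ relaxations. Then*

$$\mathbb EK\le1+\frac{2J}{k-1},\qquad \operatorname{Var}K\le(k-1)\,\mathbb EK .$$

A clique of size about $\sqrt T$ with one outgoing edge holds the token for about $T$ moves. During that time the clock spreads by only $O(T^{3/4})$. Attaching many such cliques to the seed gives the first term below, and a single clique gives the second.

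**Theorem 5.** *For all $\alpha,\gamma,\epsilon$ as in Section 2.1, there are a graph and a seed for which every successful schedule has work*

$$\Omega\big(T^{5/4}/\epsilon+T^{7/5}/\epsilon^{4/5}\big).$$

The first term dominates when $\epsilon\le T^{-3/4}$.

### 3.3. Spreading the Clock

To show that these examples are extremal, we must spread the clock on an arbitrary graph. Put

$$M=(T/\epsilon)^3,\qquad L=\ln M,\qquad\Lambda=L^8,\qquad W(m)=m^{1/2}\min\{m,\mathrm{vol}(V)\}^{1/4}.$$

**Lemma 6.** *Let $\mathrm{vol}(S)\le M$, and let $1\le m\le M$ be an integer. There is a sequence of relaxations in $S$ that contains a sweep of $S$, has work at most $\Lambda m\,\mathrm{vol}(S)$, and satisfies*

$$\mathbb E_u[\pi_{K-1}(t);\,Z=v]\le\frac{\Lambda}{W(m)}\,\mathbb P_u(Z=v)+M^{-3}$$

*for all $u,v\in S$ and $t\ge0$. The subscript $u$ denotes the starting vertex.*

The sequence repeatedly freezes a random set of vertices of similar degree, so that the token runs until it hits this set and then waits. For a suitable degree and sampling rate, many of these runs are long. The length of a long run cannot be concentrated, even when its endpoints are known.

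### 3.4. Putting the Pieces Together

We apply Lemma 6 at $O(\log T)$ scales, allowing larger sets as $m$ decreases, and then run the queue. A token that stays in one of the sets acquires a spread-out clock, and a token that leaves has been spread out in space. Lemma 2 then shows that the queue costs no more than the preparation did.

**Theorem 7.** *Every graph and seed admit a successful schedule, not necessarily standard, of work*

$$O\Big(\big(T^{5/4}/\epsilon+T^{7/5}/\epsilon^{4/5}\big)\log^{18}(T/\epsilon)\Big).$$

## 4. Changing the Test

The test (2) treats a narrow peak of the residual as if it lasted for the whole interval. A maximal inequality shows that it suffices to control the integral

$$R_v\equiv\int_0^\gamma e^{-\beta(\gamma-t)}r_v(t)\,dt .$$

**Theorem 8.** *Let $q=2+\ln(1/\epsilon)$ and $\rho=\epsilon/(16q)$. Relax the seed, and then relax vertices with $R_v\ge\rho d_v$, in any order, until none remains. The output satisfies (1), and the work is $O(T\log(1/\epsilon)/\epsilon)$. Conversely, on a suitable star, every schedule whose output satisfies (1) has work $\Omega(T/\epsilon)$.*

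## 5. Conclusions

For $\epsilon\le T^{-3/4}$, and up to logarithmic factors, reordering exact relaxations lowers the exponent of $T$ from $3/2$ to $5/4$ and no further. Changing the stopping test lowers it to $1$ and no further.

Two questions remain open. The best *standard* schedule has a worst-case cost between the bounds of Theorems 5 and 3, and we do not know its exponent. We also do not know whether the same bounds hold when waveforms are truncated to the polynomial degree that Avron and Horesh prescribe.

## Supplementary Material

### A. Proof of Proposition 1

Let $*$ denote convolution on $[0,\infty)$. Relaxing $v$ adds to $y_v$ the solution of $z'+z=r_v$ with $z(0)=0$, which is $\pi_0*r_v$. This clears $r_v$ and adds $\alpha(\pi_0*r_v)/d_v$ to the residual of each neighbor.

After the first step, $y_o=\pi_0+\beta\Pi_1$, each neighbor of $o$ has residual $g_1/d_o$, and all other residuals vanish. Since $\alpha\pi_0*g_a=g_{a+1}$, the formula follows by induction.

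Clearly $0\le g_a\le\alpha^a\Pi_{a-1}\le1$. If $1/\beta\le2T$, the remaining bounds follow from $\alpha^a\le e^{-a/(2T)}$ and $g_a\le\alpha^a(a^{-1/2}+\beta)$.

Otherwise $\gamma\le2T$. The terms $\beta\alpha^a\|\Pi_a\|_\infty$ sum to at most $1$. The norm $\|\pi_{a-1}\|_\infty$ is at most $a^{-1/2}$ for $a\le\gamma+1$, and equals $\pi_{a-1}(\gamma)$ for larger $a$. This gives the bound on the sum. Finally, the exponential Markov inequality for a Poisson variable gives

$$\Pi_{a-1}(\gamma)\le\exp\Big(\gamma\big(e^{1/(2T)}-1\big)-\frac{a-1}{2T}\Big)\le e^{3-a/(2T)}.\qquad\square$$

### B. Proof of Lemma 2

Let $z_jd_{v_j}$ be the probability that the token is marked and sits at $v_j$ just before the $j$th relaxation. Put $f_j=\sum_{l\le j}z_l\mathbf e_{v_l}$.

The net flow of marked probability out of a vertex $v$ during the first $j-1$ relaxations is $((\mathbf D-\mathbf A)f_{j-1})_v$. At most $\rho d_v$ has been marked there. Hence

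$$z_jd_{v_j}\le\rho d_{v_j}-((\mathbf D-\mathbf A)f_{j-1})_{v_j}.$$

It follows that

$$\begin{aligned}\mathcal E(f_j)-\mathcal E(f_{j-1})&=2z_j((\mathbf D-\mathbf A)f_{j-1})_{v_j}+z_j^2d_{v_j}\\&\le d_{v_j}(2\rho z_j-z_j^2)\le2\rho\,d_{v_j}(2\rho-z_j),\end{aligned}$$

where the last step uses $(z_j-2\rho)^2\ge0$. Summing over $j$ and using $\mathcal E\ge0$ gives $\sum_jz_jd_{v_j}\le2\rho w$. The left side is the expected number of moves after the marking. $\square$

### C. Proof of Theorem 3

The first step costs $d_o\le1/\theta$. A later step at $v$ satisfies

$$\theta d_v\le\|r_v\|_\infty\le\mathbb E[\|g_K\|_\infty;\,Z=v],$$

and it increases $K$ on the event $Z=v$. Each value of $K$ is left at most once. So the later steps cost at most $\theta^{-1}\sum_a\|g_a\|_\infty=O(T^{3/2}/\epsilon)$.

For the lower bound, seed the center of a star with $n=\lfloor\sqrt T/(12\epsilon)\rfloor$ leaves. For $a\le T$ we have $\|g_a\|_\infty\ge1/(12\sqrt T)\ge\theta n$.

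After the center is relaxed, every leaf has residual $g_a/n$ for some odd $a$. As long as $a+1\le T$, all leaves are then in the queue, and the center re-enters behind them. It has residual $g_{a+1}$ when its turn comes. The queue therefore alternates between the center and all $n$ leaves for $\Omega(T)$ rounds. $\square$

### D. Proof of Lemma 4

Mark the token after its first move. Lemma 2 with $\rho=(k-1)^{-2}$ and $w=J(k-1)$ gives the bound on $\mathbb EK$.

Let $h_j(v)$ be the expected number of remaining moves if the token is at $v$ after $j$ relaxations. Then $h_J=0$, and $h_{j-1}$ is obtained from $h_j$ by replacing the value at $v_j$ with one plus the average of the other values. We claim that

$$h_j(v)\le1+\frac1{k-1}\sum_{u\ne v}h_j(u)\quad\text{for all }v.$$

This holds for $j=J$. Each replacement produces equality at $v_j$ and does not lower the value there, so it preserves the inequalities at the other vertices. The claim follows by backward induction.

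Let $\bar h_j$ be the mean of $h_j$. The claim says that the numbers $z_v=\bar h_j+(k-1)/k-h_j(v)$ are nonnegative. They sum to $k-1$, so $\sum_vz_v^2\le(k-1)^2$.

The number of moves so far, plus $h_j$ at the current position, is a martingale that starts at $\mathbb EK$ and ends at $K$. It changes only when the token moves. In that case its increment has conditional variance at most $\sum_vz_v^2/(k-1)\le k-1$. Summing these variances gives $\operatorname{Var}K\le(k-1)\mathbb EK$. $\square$

### E. Proof of Theorem 5

Consider first an isolated $k$-clique that receives $J\le(k-1)T/50$ relaxations. We allow the token to have made one extra move beforehand, which we count in $K$. By Lemma 4,

$$\mathbb E\Gamma=\mathbb EK\le2+T/25\le T/10,\qquad\operatorname{Var}\Gamma=\operatorname{Var}K+\mathbb EK\le kT/10 .$$

Let $\mathcal I$ be the set of $t\in[0,T]$ within distance $\sqrt{kT}$ of $\mathbb E\Gamma$. The inequalities of Markov and Chebyshev give

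$$\mathbb P(K\le T,\ \Gamma\in\mathcal I)\ge7/10.\tag{3}$$

Now let $Q$ be a $k$-clique in a graph, with $\mathrm{vol}(Q)\le k^2$. Suppose that a successful schedule ends with

$$\mathbb P(Z\in Q,\ K\le T,\ \Gamma\in\mathcal I)\ge p/2 .$$

Proposition 1, the bound $\alpha^T\ge1/4$ and the test (2) give

$$\frac p8\le\int_{\mathcal I}\sum_{v\in Q}r_v(t)\,dt<2\sqrt{kT}\,\theta k^2 .$$

With $Y=\sqrt T/(16\epsilon)$, this reads

$$k^{5/2}>pY.\tag{4}$$

*One clique.* Take the complete graph on $k=\lfloor Y^{2/5}\rfloor$ vertices. If a successful schedule had at most $(k-1)T/50$ steps, then (3) would imply (4) with $p=1$, which is false. So the work exceeds $(k-1)^2T/50=\Omega(T^{7/5}/\epsilon^{4/5})$.

*Many cliques.* Let $k=\lceil\sqrt T\rceil+1$ and $n=\lfloor Y/k^{5/2}\rfloor$. If $n=0$, then $\epsilon=\Omega(T^{-3/4})$. In that case $T^{5/4}/\epsilon=O(T^{7/5}/\epsilon^{4/5})$, and the first example suffices.

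Otherwise take $n$ disjoint $k$-cliques, and join a new vertex $o$ to one *door* vertex in each. Suppose that a successful schedule performs at most $(k-1)T/50$ relaxations in some clique $Q$. The first move enters $Q$ with probability $1/n$. Condition on this event.

Couple the token with a token on an isolated copy of $Q$ that undergoes the same relaxations. At each departure from the door, the real token escapes to $o$ with probability $1/k$. Until it escapes, the two move together. The isolated token leaves the door at most $1+T/(10(k-1))$ times in expectation. So the probability of an escape is at most

$$\frac1k+\frac{T}{10k(k-1)}\le\frac15 .$$

Together with (3), this implies (4) with $p=1/n$, contradicting the choice of $n$. Hence every clique costs more than $(k-1)^2T/50\ge T^2/50$, and the total is $\Omega(nT^2)=\Omega(T^{5/4}/\epsilon)$.

The more expensive of the two examples proves the theorem. $\square$

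### F. Proof of Lemma 6

Put $h=\min\{m,\mathrm{vol}(V)\}^{1/2}$, so that $W(m)=\sqrt{mh}$. The *class* of a vertex $v$ is $\lfloor\log_2d_v\rfloor$.

We need two estimates. The first adapts familiar return bounds in terms of the minimum degree (see Oliveira & Peres, 2019) to a stopped walk.

**Lemma 9.** *Start a walk at $v$, and stop it after $m$ steps or on reaching a vertex of lower class. Its expected number of visits to $v$ is $O(m/h)$.*

*Proof.* Let $\delta=2^{\lfloor\log_2d_v\rfloor}$, $U=\{u:d_u\ge\delta\}$ and $\lambda=m/(m+1)$. A subscript $U$ denotes a principal submatrix. Since $\lambda^m\ge1/e$, the expectation is at most

$$e\sum_{j\ge0}\lambda^j(\mathbf P_U^j)_{vv}=e\,d_v\big((\mathbf D-\lambda\mathbf A)_U^{-1}\big)_{vv}=\frac{e\,d_v}{\lambda\min_f\mathcal Q(f)}.$$

Here $\mathcal Q(f)=\mathcal E(f)+m^{-1}\sum_ud_uf(u)^2$, and the minimum is over $f$ supported on $U$ with $f(v)=1$. It suffices to prove $\mathcal Q(f)\ge\delta h/(8m)$. Let $F=\{f\ge1/2\}\subseteq U$.

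If $F=V$, then $\mathrm{vol}(V)\ge\delta^2$ because the graph is simple. So $\mathcal Q(f)\ge\mathrm{vol}(V)/(4m)\ge\delta h/(4m)$. If at least half of the neighbors of $v$ lie outside $F$, then $\mathcal E(f)\ge\delta/8$, which also suffices.

In the remaining case $|F|\ge\delta/2$. Take a shortest path $v=u_0,\dots,u_\ell$ to $V\setminus F$. All neighbors of $u_0,\dots,u_{\ell-2}$ lie in $F$, and no vertex is adjacent to more than three vertices of a shortest path. Thus $|F|\ge\max\{\delta/2,(\ell-1)\delta/3\}\ge\ell\delta/6$. The edges of the path contribute at least $1/(4\ell)$ to $\mathcal E(f)$, so

$$\mathcal Q(f)\ge\frac1{4\ell}+\frac{\ell\delta^2}{24m}\ge\frac{\delta}{5\sqrt m}\ge\frac{\delta h}{5m}.\qquad\square$$

**Lemma 10.** *Let $\mathrm{vol}(U)\le M$, $u\in U$ and $b\notin U$, and let $\tau\ge4$ be a power of two. Let $q(\ell)$ be the probability that a walk from $u$ first leaves $U$ at step $\ell$ and does so at $b$. Put $\bar q=\sum_{\ell=\tau/2}^{2\tau}q(\ell)$. Then*

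$$q(\ell)\le O(L^2/\tau)\,\bar q+M^{-9}\quad\text{for }\tau/2\le\ell\le2\tau.$$

*Proof.* We have $q(\ell)=((\mathbf D^{-1}\mathbf A)_U^{\ell-1}f)(u)$, where $f(x)=\mathbf A_{xb}/d_x\in[0,1]$. The matrix is a self-adjoint contraction for the degree-weighted inner product. The spectral theorem and the Cauchy–Schwarz inequality give

$$q(\ell)=\sum_ic_i\lambda_i^{\ell-1},\qquad\lambda_i\in[-1,1],\qquad\sum_i|c_i|\le\sqrt M .$$

Since $\ell\ge2$, zero eigenvalues may be dropped.

Fix a parity. On integers of that parity, $q$ agrees with a function $\varphi(z)=\sum_i\pm c_i|\lambda_i|^{z-1}$. This function is analytic and bounded by $\sqrt M$ on the disk $|z-5\tau/4|\le\tau$, where $\operatorname{Re}z\ge1$. By Cauchy's estimates, its Taylor polynomial $\psi$ of some degree $n=O(L)$ satisfies

$$|\varphi-\psi|\le4\sqrt M(3/4)^{n+1}\le M^{-10}\quad\text{on }[\tau/2,2\tau].$$

If $\tau<16n^2$, the lemma follows from $q(\ell)\le\bar q$. Otherwise let $\mu$ be the maximum of $|\psi|$ on the interval. Markov's polynomial inequality gives $|\psi'|\le4n^2\mu/(3\tau)$. Hence $|\psi|\ge\mu/2$ on a subinterval of length $3\tau/(8n^2)\ge6$, which contains at least $\tau/(8n^2)$ integers of the chosen parity. Therefore

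$$\bar q\ge\frac{\tau}{8n^2}\Big(\frac\mu2-M^{-10}\Big).$$

For $\ell$ of this parity, $q(\ell)\le\mu+M^{-10}\le16n^2\bar q/\tau+3M^{-10}$. $\square$

We now prove Lemma 6. A sweep of a set moves a token in that set at least once. A token that leaves $S$ never moves again, because only vertices of $S$ are relaxed.

If $h\le L^7$, use $m$ sweeps of $S$. Then $Z\in S$ forces $K\ge m$, so $\pi_{K-1}\le m^{-1/2}\le\Lambda/W(m)$. From now on, assume $h>L^7$.

**Step 1: a random block.** Choose the following independently and uniformly:

- a class $c\in\{0,\dots,\lfloor\log_2M\rfloor\}$;
- a power of two $p\in[1/(4M),1/2]$;
- a power of two $\tau\in[h/L^4,m]$;
- an ordering of $S$.

Form a set $B$ by including each vertex of $S$ of class $c$ independently with probability $p$. Put $\sigma=\lfloor\tau/(2\lceil L\rceil)\rfloor$, which is $\Theta(\tau/L)$ because $\tau\ge L^3$.

A *free phase* consists of $\sigma$ sweeps of $S$ in the chosen order. A *frozen phase* consists of $2\tau$ sweeps of $S\setminus B$. A *block* is a free phase followed by a frozen phase, repeated $\lceil m/\sigma\rceil$ times. Its work is $O(Lm\,\mathrm{vol}(S))$.

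Call a frozen phase *productive* if the token makes between $\tau/2$ and $2\tau$ moves in it and ends in $B$. Call a block *good* if it has at least $m/(\tau L^4)$ productive phases.

**Step 2: from any start in $S$, with probability at least $L^{-4}$ the block is good or the token leaves $S$.**

Let $x_0,\dots,x_m$ be the beginning of the token's walk, which is independent of the block. Call this path *regular* if, for each $i$, the vertex $x_i$ occurs at most $H$ times in $x_i,\dots,x_m$ before the first vertex of lower class.

By Lemma 9 and Markov's inequality, each of these counts exceeds some integer $H_0=O(m/h)$ with probability at most $1/2$. By the strong Markov property, it exceeds $jH_0$ with probability at most $2^{-j}$. A union bound shows that, for a suitable $H=O(Lm/h)$, the path is regular with probability at least $1/2$.

Fix a regular path. The block contains at least $m$ sweeps of $S$, so the token traverses the whole path unless it leaves $S$. We may thus assume that the path lies in $S$, and must show that the block is good with probability at least $2L^{-4}$.

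Let $c(i)$ be the lowest class among $x_i,\dots,x_m$, and let $n(i)$ be the number of distinct vertices of that class there. The function $c(i)$ is nondecreasing, and $n(i)$ is nonincreasing while $c(i)$ is constant. So the pair $(c(i),\lfloor\log_2n(i)\rfloor)$ changes $O(L^2)$ times. It is therefore constant on an interval $[i,i']$ with $i'-i=\Omega(m/L^2)$.

With probability $\Omega(L^{-2})$ we have $c=c(i)$ and $1/4<p\,n(i)\le1/2$. Given this, consider the event that $B$ contains exactly one of the $n(i)$ vertices, and that this vertex occurs in $x_{i'},\dots,x_m$. Since $n(i')\ge n(i)/2$, the event has probability

$$n(i')\,p\,(1-p)^{n(i)-1}\ge1/16 .$$

On this event the path visits $B$ at most $H$ times during $[i,m]$, and at least once during $[i',m]$.

Cut the path at index $0$ and at every visit to $B$, and call the pieces between consecutive cuts *gaps*. At most $H$ gaps cover $[i,i']$. Among them, those of length at least $(i'-i)/(2H)=\Omega(h/L^3)$ have total length at least $(i'-i)/2$.

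Group these gaps by length into $O(L)$ dyadic ranges. For some admissible value of $\tau$, the gaps with length in $[\tau,2\tau)$ have total length $\Omega(m/L^3)$. There are then at least $m/(\tau L^4)$ of them. This value of $\tau$ is chosen with probability $\Omega(1/L)$.

Independently, with probability at least $1-(m+1)/\lceil L\rceil!\ge1/2$, no $\lceil L\rceil$ consecutive vertices of the path are increasing in the chosen ordering. In that case a sweep of $S$ performs fewer than $\lceil L\rceil$ moves of the path, and a free phase performs at most $\tau/2$.

Suppose that all these events occur, and consider a gap with length in $[\tau,2\tau)$. Its first move takes place in a free phase, since that move either starts the walk or leaves $B$. When this phase ends, between $\tau/2$ and $2\tau$ moves of the gap remain. The next frozen phase performs exactly these moves, so it is productive.

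Distinct gaps give distinct productive phases. Hence the block is good with probability $\Omega(L^{-3})\ge2L^{-4}$.

**Step 3: fixing the sequence.** Concatenate $\lceil L^6\rceil$ independent blocks. The work is at most $\Lambda m\,\mathrm{vol}(S)$. From any start, the probability of ending in $S$ without a good block is at most $e^{-L^2}$. Sum over the at most $M$ starting vertices and average over the blocks. This gives a fixed choice of blocks for which that probability is at most $Me^{-L^2}\le M^{-4}$ from every start.

**Step 4: the density of the clock.** Let the *record* consist of the token's positions between phases, together with the list of productive phases. By the Markov property, the numbers of moves in different phases are independent given the record. In a productive phase with given endpoints, this number has law $q(\ell)/\bar q$ on $[\tau/2,2\tau]$, in the notation of Lemma 10 with $U=S\setminus B$.

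Call a productive phase *rare* if $\bar q\le M^{-8}$. There are at most $M^2$ phases, and at most $M$ endpoints in $B$ for each. So a rare phase occurs with probability at most $M^{-5}$.

In any other productive phase, Lemma 10 bounds every probability $q(\ell)/\bar q$ by $O(L^2/\tau)+1/M=O(L^2/\tau)$. Since $\sum_\ell\pi_{\ell-1}(t)\le1$, the same bound holds for the density of the clock increment in that phase.

We use the following result of Bobkov & Chistyakov (2014): a sum of $n$ independent real random variables, each with density at most $b$, has density at most $Cb/\sqrt n$, for an absolute constant $C$. Adding further independent variables cannot increase the maximum of a density.

Given a record with a good block and no rare phase, the clock therefore has density at most

$$O\Big(\frac{L^2}{\tau}\sqrt{\frac{\tau L^4}{m}}\Big)=O\Big(\frac{L^6}{\sqrt{hm}}\Big)\le\frac\Lambda{W(m)}.$$

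This density is the continuous function $\mathbb E[\pi_{K-1}(t)\mid\text{record}]$, so the bound holds at every $t$. The other records that end in $S$ have total probability at most $M^{-3}$, and on them we use $\pi_{K-1}\le1$. Summing over the records that end at $v$ completes the proof. $\square$

### G. Proof of Theorem 7

By Proposition 1, $\|g_a\|_\infty\le M^{-3}<\theta$ when $a\ge8TL$. If $\mathrm{vol}(V)\le T^{2/5}/\epsilon^{4/5}$, then $\lceil8TL\rceil$ sweeps of $V$, starting at $o$, are successful within the claimed work. We assume that the volume is larger.

**The sets.** For $\rho>0$, mark the walk by the filling rule (see Lovász & Winkler, 1995). At steps $0,1,2,\dots$, an unmarked walk at $v$ is marked with the largest probability that keeps the total probability of marking at $v$ at most $\rho d_v$.

Let $S(\rho)$ be the set of vertices at which the walk remains unmarked with positive probability at some step. The limit $\rho d_v$ is reached at each of them, so $\mathrm{vol}(S(\rho))\le1/\rho$. A token located outside $S(\rho)$ is almost surely marked.

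Let $I=\lceil\log_2T\rceil$. For $0\le i\le I$, put

$$m_i=2^{I-i},\qquad W_i=W(m_i),\qquad\rho_i=\frac{\theta W_i}{16\Lambda(I+1)},\qquad S_i=S(\rho_i).$$

Then $W_I=1$, $1\le W_i\le2T$ and $\mathrm{vol}(S_i)\le M$. Say that the token is *$i$-marked* if it has been marked by the rule for $\rho_i$.

**The preparation.** Relax $o$. In stage $0$, perform $\lceil8TL\rceil$ sweeps of $S_0$. In stage $i=1,\dots,I$, apply Lemma 6 with $S=S_i$ and $m=m_{i-1}=2m_i$.

The ratio $m/W(m)=\max\{m^{1/4},m^{1/2}\mathrm{vol}(V)^{-1/4}\}$ increases with $m$. So the work of the preparation is

$$w_1=O\Big(\frac{\Lambda^2I^2}{\theta}\cdot\frac{m_0}{W_0}\Big)=O\Big(L^{18}\,\frac{T^{5/4}+T^{3/2}\,\mathrm{vol}(V)^{-1/4}}{\epsilon}\Big).$$

By our assumption on the volume, this is within the claimed bound.

**The residual afterwards.** Continue with any sequence of relaxations. Let $Z$ and $K$ refer to a moment of this continuation, and let $\mu_i(v)$ be the probability that $Z=v$ and the token is $i$-marked. We claim that

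$$\|r_v\|_\infty\le\frac\theta2+\sum_{i=0}^I\frac{2\Lambda}{W_i}\,\mu_i(v).\tag{5}$$

Let $Z_i$ be the position at the end of stage $i$. At least one of the following events occurs, and we bound the contribution of each to $\mathbb E[g_K(t);Z=v]$.

1. *$Z_0\in S_0$.* Then $K\ge8TL$, so the contribution is at most $M^{-3}$.

2. *$Z_I\notin S_I$.* The token is $I$-marked and $g_K\le1$, so the contribution is at most $\mu_I(v)$.

3. *$Z_{i-1}\notin S_{i-1}$ and $Z_i\in S_i$, for a given $1\le i\le I$.* The token is $(i-1)$-marked, and it spent all of stage $i$ in $S_i$. Given $Z_{i-1}$ and $Z_i$, the parts of the walk before, during and after this stage are independent. Apply Lemma 6 to the middle part. On this event, together with $Z=v$, the clock has density at most

$$\begin{aligned}&\sum_{u\in S_i\setminus S_{i-1}}\ \sum_{u'\in S_i}\mathbb P(Z_{i-1}=u)\Big(\frac{\Lambda\,p_{uu'}}{W_{i-1}}+M^{-3}\Big)p'_{u'v}\\&\qquad\le\frac{\Lambda}{W_{i-1}}\,\mu_{i-1}(v)+M^{-2}.\end{aligned}$$

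Here $p$ and $p'$ are the transition probabilities of stage $i$ and of all later relaxations. We also have $g_K\le\pi_{K-1}+\beta$ and $\beta\le1/T\le\Lambda/W_{i-1}$. So the third event contributes at most $2\Lambda\mu_{i-1}(v)/W_{i-1}+M^{-2}$.

Adding these bounds and using $(I+1)M^{-2}\le\theta/2$ proves (5).

**Finishing.** After the preparation, relax violating vertices in any order. Let $w_2$ be the work of any finite number of these steps. By (5), a step at $v$ satisfies

$$\frac{\theta d_v}2\le\sum_i\frac{2\Lambda}{W_i}\,\mu_i(v).$$

The sum of $\mu_i(v)$ over these steps is at most the expected number of moves after the $i$-marking. By Lemma 2, that number is at most $2\rho_i(w_1+w_2)$. Hence

$$\frac{\theta w_2}2\le\sum_{i=0}^I\frac{4\Lambda\rho_i}{W_i}(w_1+w_2)=\frac\theta4(w_1+w_2).$$

Thus $w_2\le w_1$. The continuation terminates, and the resulting successful schedule has work at most $2w_1$. $\square$

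### H. Proof of Theorem 8

Since $(e^{\beta t}\Pi_a)'=e^{\beta t}(\pi_{a-1}+\beta\Pi_a)$, Proposition 1 gives

$$\int_0^te^{-\beta(t-t')}r_v(t')\,dt'=\mathbb E[\alpha^K\Pi_K(t);\,Z=v]\le R_v\quad(t\le\gamma),\tag{6}$$

with equality at $t=\gamma$. In particular, $\sum_vR_v\le1$. Charging the steps as in Section C bounds the work by

$$d_o+\frac1\rho\sum_{a\ge1}\alpha^a\Pi_a(\gamma)=d_o+\frac{\alpha T}{\rho}=O\Big(\frac{T\log(1/\epsilon)}\epsilon\Big).$$

For the accuracy, put $\mathbf H_t=e^{-t(\mathbf I-\mathbf P)}$. Variation of constants gives

$$\mathbf x(t)-\mathbf y(t)=\int_0^te^{-\beta(t-t')}\mathbf H_{\alpha(t-t')}\mathbf r(t')\,dt'\ \ge0.\tag{7}$$

We use Stein's maximal inequality: for a symmetric Markov semigroup $(\mathcal T_t)$ and $1<p<\infty$,

$$\Big\|\sup_t|\mathcal T_tf|\Big\|_p\le\frac p{p-1}\|f\|_p$$

(Stein, 1970, Chapter IV; see Ciccone et al., 2026, for the constant).

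Fix a vertex $u$. Apply the inequality to $\mathbf H_t^{\mathrm T}$, with the degree measure, $p=q/(q-1)$ and $f=\mathbf e_u/d_u$. Since $\|f\|_p\le1$, the function $f^*(v)=\sup_t(\mathbf H_t)_{uv}/d_u$ has $\|f^*\|_p\le q$. At termination, (6), (7) and Hölder's inequality give

$$\frac{x_u(t)-y_u(t)}{d_u}\le\sum_vR_vf^*(v)\le q\Big(\sum_vd_v(R_v/d_v)^q\Big)^{1/q}\le q\rho^{1-1/q}<\epsilon .$$

The last step uses $\rho^{-1/q}=16^{1/q}q^{1/q}\epsilon^{-1/q}\le4e^{1+1/e}<16$.

For the converse, seed the center of a star with $n=\lfloor1/(10\epsilon)\rfloor$ leaves, and consider a schedule of work $w\le nT/50$. Mark the token after its first move. Lemma 2 gives $\mathbb EK\le1+2w/n\le T/10$, so $\mathbb P(K\le T,\ \Gamma\le T)\ge4/5$. The columns of $\mathbf H_t$ sum to one, so (6) and (7) yield

$$\sum_v\big(x_v(\gamma)-y_v(\gamma)\big)=\mathbb E[\alpha^K\Pi_K(\gamma)]\ge\frac15\ge\epsilon\,\mathrm{vol}(V).$$

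Hence (1) fails at $t=\gamma$. Every schedule that achieves (1) on this star has work greater than $nT/50=\Omega(T/\epsilon)$. $\square$
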